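# Non-Stationary Reinforcement Learning: The (Average) Diameter Is Enough

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing regret bounds for undiscounted reinforcement learning (RL) in drifting Markov decision processes (MDPs) require the MDP to be communicating at every time step, and they grow with the largest diameter $D_{\max}$. One bad time step makes them vacuous. We remove this requirement. Our Probe-and-Shuttle (`PAS`) algorithm knows only the $S$ states, the $SA$ state-action pairs and the horizon $T$. Its dynamic regret is
$$\tilde O\Big(\big[SA\bar D\,(B_r+\bar DB_p)\big]^{1/3}T^{2/3}+\sqrt{SA\bar DT}\Big),$$
where $B_r,B_p$ are the variation budgets and $\bar D$ is the *time average* of the diameters. Any time steps, including non-communicating ones, can be left out of the average at a cost of $\tilde O(1)$ each. The bound matches the known lower bounds up to logarithms, and we show that no smaller power mean can replace the average. It follows from an oracle inequality that holds for every sequence of MDPs and charges each time interval for its own diameter.

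The main difficulty is that the unknown diameter can fall as well as rise. We track it with tests in both directions. A learner that finds the current guess too small names two states as evidence, and the algorithm rechecks this evidence at random times by commuting between them.

## 1. Introduction

Consider a decision-maker (DM) who controls an unknown MDP for $T$ steps while its rewards and transitions drift. Cheung, Simchi-Levi, and Zhu (2019) measure the drift by variation budgets $B_r$ and $B_p$. Their main theorem bounds the dynamic regret by
$$\tilde O\big(D_{\max}(B_r+B_p)^{1/4}S^{2/3}A^{1/2}T^{3/4}\big).\tag{1}$$
Wei and Luo (2021) later reduced the exponent of $T$ to $2/3$. Three limitations remain:

- **Uniform connectivity:** Every MDP in the sequence must be communicating, and the whole horizon is charged for the worst one.
- **Prior knowledge:** The exponent $2/3$ requires knowing either $D_{\max}$ or the amount of change.
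- **Problem size:** The dependence on $S$ and on the diameter exceeds the lower bounds.

This paper is about the first limitation. The algorithm that removes it also avoids the other two.

### 1.1. Motivating Examples

**Example 1 (A Fading Link).** A vehicle serves two sites. It can stay where it is or try to cross, and a crossing at time $t$ succeeds with probability $\pi_t=|2t/T-1|$, where $T$ is even. Suppose $B_r=O(1)$. Here $B_p\le4$, and the diameter at time $t$ is $1/\pi_t$, so $D_{\max}=\infty$.

One could give up the roughly $T/D$ steps with diameter above $D$. Even a minimax-optimal bound in $D_{\max}$ for the other steps would then yield only $\min_D\{T/D+(DT)^{2/3}\}\asymp T^{4/5}$. The finite diameters average to $O(\log T)$, however, and our bound is $\tilde O(T^{2/3})$.

**Example 2 (Seasonal Inventory).** In the inventory model of Cheung et al. (2019), the diameter at time $t$ is at most $1/\pi_t$, where $\pi_t$ is the smallest probability of a demand level up to the shelf capacity. Large demands may be nearly impossible off season. Their bound scales with the maximum of $1/\pi_t$, whereas ours scales with its average.

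### 1.2. Different Guarantees for Drifting MDPs

Table 1 compares the available results, with $B=B_r+B_p$.

| | Dynamic regret, up to logarithms | Prior knowledge |
|---|---|---|
| Cheung et al. (2019) | $D_{\max}S^{2/3}A^{1/2}(B+1)^{1/4}T^{3/4}$ | none |
| Ortner et al. (2019) | $D_{\max}SA^{1/2}B^{1/3}T^{2/3}$ | local variations |
| Wei and Luo (2021) | $\mathrm{poly}(D_{\max},S,A)(B^{1/3}T^{2/3}+\sqrt T)$ | $D_{\max}$ or $B$ |
| Wei and Luo (2021) | $\mathrm{poly}(D_{\max},S,A)(B^{1/3}T^{2/3}+T^{3/4})$ | none |
| **This paper** | $(SA\bar D^2B)^{1/3}T^{2/3}+\sqrt{SA\bar DT}$ | none |
| Lower bounds for diameter $D$ (Mao et al. 2020, Jaksch et al. 2010) | $(SAD^2B)^{1/3}T^{2/3}$ and $\sqrt{SADT}$ | |

*Table 1: Guarantees for undiscounted RL in drifting MDPs.*

### 1.3. Summary of Main Contributions

- We prove an oracle inequality for every sequence of MDPs (Theorem 1). For every partition of the horizon, the regret is $\tilde O(\sum_I\sqrt{D_ISA|I|})$ plus approximation errors. Here $D_I$ is the diameter of any MDP chosen to approximate the environment on the interval $I$.
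- We deduce a bound in terms of the variation budgets and the average diameter (Theorem 2). It also improves on (1) in the exponents of $S$, $A$, $T$ and the diameter.
- We show that the arithmetic mean is the smallest power mean of the diameters that permits regret $\tilde O(T^{2/3})$ (Proposition 3).

### 1.4. Paper Organization

Section 2 sets up the model and Section 3 discusses earlier work. Section 4 builds a learner that tests a target reward rate. Section 5 presents `PAS` and the main theorems. Section 6 gives lower bounds, and Section 7 concludes. The remaining proofs are in the appendix.

## 2. Problem Formulation

### 2.1. Notation

We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. For $T\ge2$, set
$$\iota=\lceil40\ln T\rceil,\qquad J=\lceil\log_2T\rceil,\qquad L=\iota^{c_0},$$
where the integer $c_0\ge2$ is an absolute constant fixed in Appendix B.4. The symbols $\tilde O$ and $\lesssim$ hide a factor $\iota^{O(1)}$ and nothing else. A *scale* is one of the numbers $1,\frac12,\dots,2^{-J}$.

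### 2.2. Learning Protocol

**Model Primitives:** There are $S$ states, each with a finite action set, and $SA$ state-action pairs $z=(s,a)$ in total. An MDP $M=(r,p)$ consists of mean rewards $r(z)\in[0,1]$ and transition distributions $p(\cdot|z)$. For a function $f$ on states, $P_zf$ and $\mathrm{Var}_z(f)$ denote its mean and variance under $p(\cdot|z)$.

The diameter $D(M)\in[1,\infty]$ is the maximum, over ordered pairs of distinct states, of the least expected travel time from the first to the second. We set $D(M)=1$ if $S=1$. The MDP is *communicating* if $D(M)<\infty$. Its optimal long-run average reward is
$$\rho^*(M)=\min\big\{\rho:\ \exists W\ \text{with}\ W(s)\le\rho-r(s,a)+P_{s,a}W\ \text{for all }(s,a)\big\}\in[0,1].\tag{2}$$
For a non-communicating MDP, this is the optimal average reward from the best initial state.

**Interaction:** An arbitrary sequence $M_t=(r_t,p_t)$, $t\in[T]$, is fixed in advance. At time $t$, the DM sees $s_t$ and chooses $a_t$. She receives $R_t$, which is conditionally 1-sub-Gaussian with mean $r_t(s_t,a_t)$, and she moves to $s_{t+1}\sim p_t(\cdot|s_t,a_t)$. We write $D_t=D(M_t)$ and
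$$B_r=\sum_{t<T}\max_z|r_{t+1}(z)-r_t(z)|,\qquad B_p=\sum_{t<T}\max_z\|p_{t+1}(\cdot|z)-p_t(\cdot|z)\|_1 .$$

**Dynamic Regret:** As in Cheung et al. (2019),
$$\text{Dyn-Reg}_T=\sum_{t=1}^T\big(\rho^*(M_t)-\mathbb E[r_t(s_t,a_t)]\big).$$
We also consider $\mathrm{OPT}$, the largest expected total reward of a policy that knows the whole sequence.

In place of an assumption on the $D_t$, we measure how well the sequence can be approximated. For $H\ge1$, let
$$d_H(M',M)=\max_z|r'(z)-r(z)|+H\max_z\|p'(\cdot|z)-p(\cdot|z)\|_1 .$$

**Definition 1 (Reference and Its Cost).** A *reference* is a partition of $[T]$ into intervals $I$, each equipped with a communicating MDP $M_I$ and a tolerance $\zeta_I\ge0$. Put $D_I=D(M_I)$, $\rho_I=\rho^*(M_I)$, and
$$c_t=\big(d_{D_I}(M_t,M_I)-\zeta_I\big)_+\quad(t\in I),\qquad C_I=\sum_{t\in I}c_t .$$
The *cost* of the reference is $\Gamma=\sum_I\Gamma_I$, where
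$$\Gamma_I=\min\Big\{|I|,\ \sqrt{D_ISA|I|}+\zeta_I|I|+D_ISA\,C_I\Big\}.$$

The three terms pay for learning $M_I$, for small persistent deviations from it, and for occasional large ones. We write $I(t)$ for the interval containing $t$. The next proposition shows that it is enough to compete with the reference.

**Proposition 1.** *For every reference, both $\sum_t\rho^*(M_t)$ and $\mathrm{OPT}$ are at most $\sum_t\rho_{I(t)}+\Gamma$.*

The proof is in Appendix A. It uses the following standard fact (compare Jaksch et al. 2010, Section 4.3.1).

**Lemma 1.** *If $W(s)\le P_{s,a}W+c$ for all $(s,a)$, where $c>0$, then $\max W-\min W\le cD(M)$.*

We call $W$ *tame for $M$* if it satisfies this hypothesis with $c=3$.

## 3. Related Works

### 3.1. RL in Stationary MDPs

Jaksch et al. (2010) proved the lower bound $\Omega(\sqrt{DSAT})$. It is matched for large $T$ by Zhang and Ji (2019), Boone and Zhang (2024), and Zamir et al. (2026). Truncating the span of a value function, as in our Lemma 2, goes back to Fruit et al. (2018). Hajiabolhassan and Ortner (2023) study learning to meet a prescribed reward rate.

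Our estimator belongs to the family of reference-based variance reduction methods (Sidford et al. 2018, Zhang et al. 2020). The closest is that of Chen, Lu, and Zhang (2026), who work with a generative model. They decompose monotone value iterates along the binary expansion of the iteration count, and they bound the variance of the differences through one-sided Bellman inequalities. Both ideas appear in Section 4. On a single trajectory the DM cannot choose her sample counts, and Lemma 5 deals with this. Our confidence bounds are of the type used by Catoni (2012) and Waudby-Smith and Ramdas (2024).

### 3.2. RL in Non-Stationary MDPs

The strongest earlier result we know for this model is that of Wei and Luo (2021). It detects changes by starting fresh learners of many lengths at random times, and we use the same idea. That paper, like Cheung et al. (2019) and Ortner et al. (2019), states its bounds in terms of $D_{\max}$. Mao et al. (2020) prove the drift lower bound in Table 1. Their upper bounds, and those of Gerogiannis et al. (2026), concern episodic MDPs, where resets make the diameter irrelevant. Wei et al. (2022) obtain regret additive in an unknown amount of corruption of a fixed episodic MDP.

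### 3.3. Non-Stationary MAB

For multi-armed bandits (MAB), variation budgets were studied by Besbes et al. (2014). Randomly timed re-exploration is due to Auer et al. (2019) and Chen et al. (2019). Suk and Kpotufe (2022) prove bounds of the form $\sum_I\sqrt{A|I|}$, and Zhang (2026) adapts to an unknown number of switches against an oblivious adversary. Protecting decisions from corruption by random subsampling is due to Lykouris et al. (2018). With a single state there is no diameter to track.

## 4. Dyadic Q-Learning and Probes

### 4.1. Design Challenge: Failure of a Single Diameter Guess

An unknown diameter is usually handled by a guess that doubles whenever it proves too small. Under drift, one short stretch can push this guess up to $D_{\max}$, after which the DM explores far more than necessary. Lowering the guess is delicate. A burst of high rewards may indicate a change, but it may also be ordinary behavior of a stationary MDP with a large diameter. We therefore need a learner that explains *why* a guess is too small, in a form that can be checked again later.

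### 4.2. Design Overview

Dyadic Q-learning, $\mathtt{DQ}(g,\Delta)$, tries to earn a target rate $g\le1$ and uses a scale $\Delta$ as its step size. It maintains an optimistic estimate $U(s)$ of the future shortfall relative to $g$, and this estimate only increases. If $U$ rises at every state, the target is too high. If $U$ becomes large at one state and stays small at another, travel from the first to the second is slow.

### 4.3. Policy Construction

The learner may be paused and resumed in any non-anticipatory way. In this section and in Appendix B, the indices $i,k=0,1,\dots$ count its own steps. Step $k$ takes place at time $t_k$, with pair $z_k=(s_k,a_k)$, reward $R_k$ and next state $s'_k$. Thus $s_{k+1}=s_k'$ unless a pause intervenes.

Start from $Q_0=0$ and $U_0=0$. At step $k$, play $a_k\in\arg\min_aQ_k(s_k,a)$. For $0\le j\le J$, let
$$k[j]=2^j\lfloor k/2^j\rfloor,\qquad\mathcal N_{k,j}=\{i:\ k[j]\le i\le k,\ z_i=z_k\},\qquad\nu_{k,j}=|\mathcal N_{k,j}|.$$
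Since $k[0]=k$ and $k[J]=0$, we have $U_k=\sum_{j<J}f_{k,j}$, where $f_{k,j}=U_{k[j]}-U_{k[j+1]}\ge0$. Each $f_{k,j}$ is determined before the samples in $\mathcal N_{k,j}$ are drawn. With the grid $G=\{i/T:i\in[T^3]\}$, define
$$\hat f_{k,j}=\max_{\mu,\theta\in G,\ \theta\ge2\mu}\Bigg\{\mu+\frac{\theta}{\nu_{k,j}}\bigg(\sum_{i\in\mathcal N_{k,j}}\ln\Big(1+\frac{f_{k,j}(s_i')-\mu}{\theta}\Big)-\iota\bigg)\Bigg\},$$
$$\hat r_k=\frac1{\nu_{k,J}}\sum_{i\in\mathcal N_{k,J}}R_i+\sqrt{\frac{2\iota}{\nu_{k,J}}},\qquad Y_k=g-\hat r_k+\sum_{j<J}\hat f_{k,j}.$$
The update is
$$Q_{k+1}(z_k)=(1-\Delta)Q_k(z_k)+\Delta Y_k,\qquad U_{k+1}(s)=\max\big\{U_k(s),\ \min_aQ_{k+1}(s,a)\big\},$$
with the other entries of $Q$ unchanged.

### 4.4. Performance Analysis: Three Kinds of Evidence

With a guess $H$ for the diameter, the learner measures the following quantity.

**Lemma 2 (Capped Gain).** *For every MDP $M$ and $H\ge1$, there are $\rho_H\in[\rho^*(M),1]$ and a function $u$ with $\min u=0$ such that*
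$$u(s)=\min\Big\{H,\ \min_a\big(\rho_H-r(s,a)+P_{s,a}u\big)\Big\}\quad\text{for all }s.$$

The proof is in Appendix A. We fix one such $\rho_H$ for each $M$ and $H$. A set of time steps is *$(M,H,\Delta)$-clean* if, summing over that set,
$$\sum_t\big(d_H(M_t,M)-\Delta/L\big)_+\le\frac1{L\Delta}.$$

**Proposition 2.** *Let $SA\le T$, and fix $M$ and $H\in[1,T]$. With probability at least $1-T^{-20}$, given the history at its launch, $\mathtt{DQ}(g,\Delta)$ has the following property. Let $n$ be any number such that its first $n$ steps are $(M,H,\Delta)$-clean and $\max U_k\le H$ for all $k<n$. Let $m$ be the number of pauses among these steps. Then:*

*(a) $U_n$ is tame for $M$, and $\max U_n\le H+3$.*

*(b) If $g+\Delta\le\rho_H$, then $\min U_n\le1$.*

*(c) Both $\sum_{k<n}(g-R_k)$ and $\sum_{k<n}(R_k-\rho_H)$ are at most $\Delta n+L\big(\sqrt{HSAn}+HSA/\Delta+Hm\big)$.*

The proof is in Appendix B. We now turn the learner into a test. Put
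$$\kappa=L^4HSA,\qquad\ell_\Delta=\kappa/\Delta^2 .$$
The procedure $\mathtt{Probe}(g,\Delta,H)$ runs $\mathtt{DQ}(g,\Delta)$. After its $n$-th step, it stops with the first of the following answers that applies, if any does:

1. LOW, if $\min U_n>1$ or $\sum_{k<n}(g-R_k)>2\kappa/\Delta$.
2. WIDE, if $\max U_n>H$. It then reports a maximizer $s^+$ and a minimizer $s^-$ of $U_n$.
3. HIGH, if $n=\ell_\Delta$.

A pair $(s^+,s^-)$ is an *$H$-witness for $M$* if some $W$ that is tame for $M$ satisfies $0\le W\le H$, $W(s^+)>H/2$ and $W(s^-)\le1$. By Lemma 1, this forces $H\le8D(M)$.

**Corollary 1.** *Let $H\ge32$. On the event of Proposition 2, suppose that a probe's steps are $(M,H,\Delta)$-clean and that it is paused at most $L^2/\Delta$ times. Then LOW implies $\rho_H<g+\Delta$, HIGH implies $\rho_H\ge g-4\Delta$, and WIDE yields a $2H$-witness for $M$.*

*Proof.* For $n\le\ell_\Delta$, the bound in (c) is at most $(1+3/L)\kappa/\Delta\le2\kappa/\Delta$. So LOW requires $\min U_n>1$, and (b) applies. For HIGH, adding the two inequalities in (c) gives $(g-\rho_H)\ell_\Delta\le4\kappa/\Delta=4\Delta\ell_\Delta$. For WIDE, take $W=U_n$ and use (a). ∎

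## 5. Probe-and-Shuttle Algorithm: Towards the Average Diameter

### 5.1. Design Overview

`PAS` works in stages. Each stage has a budget $\beta$ and is designed to incur regret $\tilde O(\beta)$. It interleaves three kinds of procedures:

- *Base probes* refine an upper estimate $g$ of the optimal rate, whose current accuracy is of order $\eta$.
- *Scouts* are probes with targets above $g$. They detect that the optimal rate has risen.
- *Shuttles* commute between the last reported pair of states. They detect that the diameter has fallen.

A stage that runs its full course with guess $H$ is evidence that the environment was costly to learn, either because it changed often or because the diameter was about $H$ or more for much of the time. Only then is the budget doubled.

### 5.2. Design Details

Let $K=L^3SA$. A *shuttle* for $(s^+,s^-)$ travels to $s^+$ and then to $s^-$, and it *completes* when it has done so $K$ times. It uses two fresh copies of $\mathtt{DQ}(1,\frac12)$, one per destination, with all rewards replaced by zero. Each copy is paused on reaching its destination and resumed for its next trip.

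**Algorithm `PAS`.**

*Epoch.* Set $\beta=\beta_0:=32L^4SA$ and run stages. After a successful stage, double $\beta$. After a failed stage, start a new epoch.

*Stage.* Set $H=32$ and forget any stored pair. Run rounds until one succeeds or fails. That is the outcome of the stage.

*Round.* Set $\kappa=L^4HSA$, $\epsilon=\kappa/\beta$ and $g=\eta=1$, and discard all running procedures. At each time step do the following, using independent coins.

1. **Launch.** A new procedure replaces a running one of the same kind and scale.
   - If a pair is stored, launch a shuttle with probability $L/\beta$.
   - If $\epsilon<1$, then for each scale $\Delta\in[32\eta,(1-g)/6]$, launch the scout $\mathtt{Probe}(g+5\Delta,\Delta,H)$ with probability $\Delta/\beta$.
   - If $\epsilon<1$ and no base probe is running, launch the base probe $\mathtt{Probe}(g-2\eta,\eta,H)$.
2. **Act.** Give the step to the shuttle if there is one, otherwise to the scout of largest scale, and otherwise to the base probe. If nothing is running, act arbitrarily.
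3. **React.** An answer of a base probe is *accepted* with probability $\epsilon/\eta$ and is ignored otherwise.
   - If a shuttle completes or a scout answers HIGH, the round fails. A scout's LOW is ignored.
   - On a scout's WIDE or an accepted WIDE, store the reported pair, double $H$ and start a new round.
   - On an accepted LOW, set $g\leftarrow(g-\eta)_+$. The round fails if this is the twelfth accepted LOW since $\eta$ was last set.
   - On an accepted HIGH, the round succeeds if $\eta=\epsilon$. Otherwise, halve $\eta$.
   - If $\epsilon=1$, the round succeeds once it has lasted $\beta$ steps without failing.
4. **Discard.** Discard a shuttle $HK/32$ time steps after its launch, and a scout of scale $\Delta$ $4\ell_\Delta$ time steps after its launch. Discard all scouts whenever an answer is accepted.

The number $\epsilon$ is a power of two, and $H$ doubles only when $\epsilon<1$. Hence $\epsilon\le\eta\le1$ throughout. The running time is polynomial in $S$, $A$ and $T$.

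### 5.3. Performance Analysis

**Theorem 1.** *For every sequence of MDPs and every reference, `PAS` satisfies*
$$\text{Dyn-Reg}_T=\tilde O\bigg(\sum_I\min\Big\{|I|,\ \sqrt{D_ISA|I|}+\zeta_I|I|+D_ISA\,C_I\Big\}\bigg).$$
*The same bound holds for $\mathrm{OPT}-\mathbb E\sum_tr_t(s_t,a_t)$.*

The proof is in Appendix C. Choosing the reference from the variation budgets gives the improvement of (1).

**Theorem 2.** *Let $\mathcal O\subseteq[T]$ be any set that contains every $t$ with $D_t=\infty$, and let $\bar D=\frac1T\sum_{t\notin\mathcal O}D_t$. Without knowing $B_r$, $B_p$, $\mathcal O$ or any diameter, `PAS` satisfies*
$$\text{Dyn-Reg}_T=\tilde O\Big(\big[SA\bar D\,(B_r+\bar DB_p)\big]^{1/3}T^{2/3}+\sqrt{SA\bar DT}+|\mathcal O|\Big).$$
*The same bound holds against $\mathrm{OPT}$.*

The proof is in Appendix D.

**Remark 1 (Connections with Bounded Diameters).** If $D_{\max}<\infty$, take $\mathcal O=\emptyset$. Then $1\le\bar D\le D_{\max}$, which gives the entry in Table 1. An instance with $D_{\max}\le D$ also has $\bar D\le D$. So that entry is optimal up to logarithms in the parameter ranges where the lower bounds of Table 1 hold.

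**Remark 2 (Switches and Outliers).** If the environment consists of $N$ stationary communicating pieces, Theorem 1 gives $\tilde O(\sum_I\sqrt{D_ISA|I|})\le\tilde O(\sqrt{NSA\bar DT})$. Replacing $M_t$ by an arbitrary MDP at one time $t\in I$ adds only $\tilde O(D_I^2SA)$ to this bound, because $c_t\le3D_I$. We do not claim that this cost per outlier is optimal.

## 6. The Perils of Large Diameters

One might hope that an even milder summary of the diameters suffices, such as their geometric mean. The following proposition rules this out.

**Proposition 3.** *Let $0<q\le1$, let $n\ge2$ be even, and let $T=\lceil n^{2+q}\rceil$. For every policy there is an instance with $S=A=2$, $B_r=0$, $B_p\le4$ and $\frac1T\sum_tD_t^q\le2$ on which*
$$\text{Dyn-Reg}_T\ge n^2/48=\Omega\big(T^{2/(2+q)}\big).$$

*Proof.* The states and the actions are $0$ and $1$. The reward equals the state, and $s_1=0$. Split the first $n^2$ steps into $n$ blocks of length $n$, and draw a *good* action for each block, uniformly and independently. In state $0$, the good action moves to state $1$ with probability $1/n$, and the other action stays. In state $1$, both actions move to state $0$ with probability $1/n$. After time $n^2$, action $a$ leads to state $a$.

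In the first part $D_t=n$ and $\rho^*(M_t)=\frac12$. In the second part $D_t=1$ and $\rho^*(M_t)=1$, so its regret is nonnegative. Each change of block adds at most $2/n$ to $B_p$, and the final change adds at most $2$. This verifies the stated constraints.

Call a step of the first part a *mistake* if the DM is in state $0$ and does not play the good action. With $h(s)=ns/2$, each step of the first part satisfies
$$\tfrac12-r_t(s_t,a_t)=\tfrac12\mathbf 1[\text{mistake}]+\mathbb E[h(s_{t+1})\mid s_t,a_t]-h(s_t).$$
Since $h(s_1)=0$, the regret is at least half the expected number of mistakes.

Fix a block, the history before it, and the policy's random seed. With probability at least $1-e^{-1/2}>\frac13$, the DM is in state $0$ at some step with at least $n/2$ steps of the block remaining. Up to the first such step, she has learned nothing about the good action. Consider the $n/2$ actions that she would play next if the state remained $0$. On average over the good action, $n/4$ of them are mistakes. Whichever action is good, the state does remain $0$ with probability at least $(1-1/n)^{n/2}\ge\frac12$.

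Each block therefore contains at least $n/24$ mistakes in expectation. So some choice of good actions gives regret at least $n^2/48$. ∎

For $q<1$ the exponent exceeds $2/3$, although the budgets and the $q$-th power mean of the diameters are bounded. For $q=1$, Theorem 2 matches this lower bound even though $D_{\max}=T^{1/3}$.

**Remark 3 (Tightness for Each Diameter Profile).** Theorem 5 of Jaksch et al. (2010) states the following. For every algorithm and all integers $S,A\ge10$, $D\ge20\log_AS$ and $n\ge DSA$, some MDP of diameter $D$ forces expected $n$-step regret at least $0.015\sqrt{DSAn}$ from every initial state.

Now prescribe any intervals and diameters that meet these conditions, and choose the MDPs $M_I$ in time order. Given the earlier choices, the DM's behavior on $I$ is a randomized algorithm, to which that theorem applies. This forces regret at least $0.015\sum_I\sqrt{D_ISA|I|}$. The learning term of Theorem 1 is therefore tight for each such profile, even for a DM who knows the profile.

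## 7. Conclusion

The cost of learning a drifting MDP is governed by its average diameter, and one algorithm attains this cost without prior knowledge. The guarantees hold in expectation, for sequences fixed in advance. The logarithmic factors are large, and we have not tried to make the algorithm practical. We also do not determine the best dependence on the diameter when only the rewards drift, or the best coefficient of $C_I$.

## References

Auer P, Gajane P, Ortner R (2019) Adaptively tracking the best bandit arm with an unknown number of distribution changes. *COLT*.

Besbes O, Gur Y, Zeevi A (2014) Stochastic multi-armed-bandit problem with non-stationary rewards. *NeurIPS*.

Boone V, Zhang Z (2024) Achieving tractable minimax optimal regret in average reward MDPs. *NeurIPS*.

Catoni O (2012) Challenging the empirical mean and empirical variance: A deviation study. *Ann. Inst. H. Poincaré Probab. Statist.* 48(4).

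Chen Y, Lee CW, Luo H, Wei CY (2019) A new algorithm for non-stationary contextual bandits: Efficient, optimal, and parameter-free. *COLT*.

Chen Z, Lu C, Zhang Z (2026) Optimal model-free sample complexity for time-homogeneous MDPs. arXiv:2612.20059.

Cheung WC, Simchi-Levi D, Zhu R (2019) Non-stationary reinforcement learning: The blessing of (more) optimism. arXiv:1906.02922.

Fruit R, Pirotta M, Lazaric A, Ortner R (2018) Efficient bias-span-constrained exploration-exploitation in reinforcement learning. *ICML*.

Gerogiannis A, Huang YH, Veeravalli VV (2026) DARLING: Detection augmented reinforcement learning with non-stationary guarantees. arXiv:2604.16684.

Hajiabolhassan H, Ortner R (2023) Online regret bounds for satisficing in MDPs. *EWRL*.

Jaksch T, Ortner R, Auer P (2010) Near-optimal regret bounds for reinforcement learning. *JMLR* 11.

Lykouris T, Mirrokni V, Paes Leme R (2018) Stochastic bandits robust to adversarial corruptions. *STOC*.

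Mao W, Zhang K, Zhu R, Simchi-Levi D, Başar T (2020) Model-free non-stationary RL: Near-optimal regret and applications in multi-agent RL and inventory control. arXiv:2010.03161.

Ortner R, Gajane P, Auer P (2019) Variational regret bounds for reinforcement learning. *UAI*.

Sidford A, Wang M, Wu X, Yang LF, Ye Y (2018) Near-optimal time and sample complexities for solving Markov decision processes with a generative model. *NeurIPS*.

Suk J, Kpotufe S (2022) Tracking most significant arm switches in bandits. *COLT*.

Waudby-Smith I, Ramdas A (2024) Estimating means of bounded random variables by betting. *J. Roy. Statist. Soc. B* 86(1).

Wei CY, Dann C, Zimmert J (2022) A model selection approach for corruption robust reinforcement learning. *ALT*.

Wei CY, Luo H (2021) Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. *COLT*.

Zamir G, Zurek M, Chen Y (2026) Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926.

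Zhang M (2026) Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547.

Zhang Z, Ji X (2019) Regret minimization for reinforcement learning by evaluating the optimal bias function. *NeurIPS*.

Zhang Z, Zhou Y, Ji X (2020) Almost optimal model-free reinforcement learning via reference-advantage decomposition. *NeurIPS*.

---

# Appendix

## A. Supplementary Details about MDPs

### A.1. Proof of Lemma 1

Under any policy, $W(s_t)+ct$ is a submartingale. Start at a maximizer of $W$, follow a fastest policy to a minimizer, and apply optional stopping. ∎

### A.2. Proof of Proposition 1

Let $W$ attain (2) for $M_I$. By Lemma 1 with $c=1$, we may shift $W$ so that $0\le W\le D_I$. For $t\in I$ and every $(s,a)$,
$$r_t(s,a)+W(s)-\sum_{s'}p_t(s'|s,a)W(s')\le\rho_I+d_{D_I}(M_t,M_I)\le\rho_I+\zeta_I+c_t .$$
By (2), $\rho^*(M_t)\le\rho_I+\zeta_I+c_t$. Summing the display along the trajectory of any policy shows that its expected reward on $I$ is at most $|I|\rho_I+D_I+\zeta_I|I|+C_I$.

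Thus both benchmarks exceed $|I|\rho_I$ on $I$ by at most $\min\{|I|,\ D_I+\zeta_I|I|+C_I\}$. This is at most $\Gamma_I$, because $\min\{|I|,D_I\}\le\sqrt{D_I|I|}$. ∎

### A.3. Proof of Lemma 2

Let $\mathsf Tu(s)=\min_a(P_{s,a}u-r(s,a))$. The continuous map $u\mapsto\min\{H,\ \mathsf Tu-\min\mathsf Tu\}$ sends $[0,H]^S$ to itself, so it has a fixed point $u$ by Brouwer's theorem. Then $\min u=0$, and $\rho_H=-\min\mathsf Tu\le1$ satisfies the stated equation. The pair $(\rho_H,u)$ is feasible in (2), so $\rho_H\ge\rho^*(M)$. ∎

## B. Proof of Proposition 2

Throughout, $r$, $P_z$ and $\mathrm{Var}_z$ refer to $M$. Put $x_k=d_H(M_{t_k},M)$ and $X_n=\sum_{k<n}x_k$. In this appendix, the factors hidden by $\lesssim$ do not depend on $c_0$. We repeatedly use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever exceeds $e^\iota$ with probability at most $e^{-\iota}\le T^{-40}$.

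We may assume that $T\ge16$, which ensures that the grid $G$ is large enough below. Theorem 1 uses the proposition only for $T\ge\beta_0$. For $T<16$, parts (a) and (b) use only the left inequalities of Lemma 3, which hold for any grid, and part (c) follows from the sub-Gaussian tail bound.

### B.1. Estimation Errors

Let $\bar x_{k,j}$ be the average of $x_i$ over $i\in\mathcal N_{k,j}$.

**Lemma 3.** *With probability at least $1-T^{-25}$, the following holds for all $k$ with $\max U_k\le H$ and all $j<J$. Writing $z=z_k$, $f=f_{k,j}$ and $\nu=\nu_{k,j}$,*
$$-\bar x_{k,j}\le P_zf-\hat f_{k,j}\le4\sqrt{\frac{\iota\mathrm{Var}_z(f)}{\nu}}+\frac{4\iota P_zf}{\nu}+\frac{10\iota}T+2\bar x_{k,j},\tag{3}$$
$$-\bar x_{k,J}\le\hat r_k-r(z)\le2\sqrt{2\iota/\nu_{k,J}}+\bar x_{k,J}.\tag{4}$$

*Proof.* Inequality (4) is the sub-Gaussian Azuma bound, with a union bound over pairs and visit counts.

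For (3), fix $z$, $j$, the value of $k[j]$, and a grid pair $(\mu,\theta)$. There are at most $T^9$ choices. For the visits $i\ge k[j]$ to $z$, put $w_i=(f(s_i')-\mu)/\theta\ge-\frac12$. Let $\mathbb E_i$ denote conditional expectation just before $s'_i$ is drawn.

The product $\prod_i(1+w_i)e^{-\mathbb E_iw_i}$ is a nonnegative supermartingale. By Ville's inequality, $\sum_i\ln(1+w_i)-\iota\le\sum_i\mathbb E_iw_i$. Since $\mathbb E_if(s'_i)\le P_zf+x_i$, the left inequality in (3) follows.

For the right inequality, let $v=P_z(f-\mu)^2$. On $[-\frac12,\infty)$, the function $1/(1+w)$ is 4-Lipschitz and is at most $1-w+2w^2$. Hence
$$\mathbb E_i\frac1{1+w_i}\le1-\frac{P_zf-\mu}\theta+\frac{2v}{\theta^2}+\frac{2x_i}\theta .$$
Apply Ville's inequality to the product of the variables $(1+w_i)^{-1}$, each divided by its conditional mean. This gives
$$\sum_i\ln(1+w_i)\ge-\iota+\nu\Big(\frac{P_zf-\mu}\theta-\frac{2v}{\theta^2}-\frac{2\bar x_{k,j}}\theta\Big),$$
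and therefore $\hat f_{k,j}\ge P_zf-2v/\theta-2\iota\theta/\nu-2\bar x_{k,j}$.

Now take $\mu$ to be the smallest grid point that is at least $P_zf$, and $\theta$ the smallest grid point that is at least $2\mu+\sqrt{\nu v/\iota}$. Both exist because $H\le T$. Using $\sqrt v\le\sqrt{\mathrm{Var}_z(f)}+1/T$ gives (3). ∎

### B.2. Dispersion Along the Trajectory

For $f\ge0$, define
$$\mathcal G_z(f)=P_z\bigg[\frac{(f-P_zf)^2}{1+f+P_zf}\bigg].$$
If $f\le H$, then $\mathrm{Var}_z(f)\le3H\mathcal G_z(f)$.

**Lemma 4.** *Let $W_k\ge W'_k\ge0$ be predictable functions that are nondecreasing in $k$. With probability at least $1-T^{-30}$, the following holds for every $n$ such that $W_k$ and $W'_k$ are tame and at most $H$ for all $k<n$. With $N_n=n+H(m+1)+X_n$,*
$$\sum_{k<n}\mathcal G_{z_k}(W_k-W_k')\lesssim N_n,\qquad\Big|\sum_{k<n}\big(W_k(s_k')-P_{z_k}W_k\big)\Big|\lesssim\sqrt{HN_n}+X_n.\tag{5}$$

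*Proof.* Stop all sequences at the first step where the hypothesis fails.

We start with a concentration bound. Let $F_k$ be predictable with $\max F_k-\min F_k\le\omega$, and let $0<\lambda\le1/\omega$. The function $\exp(\lambda(F_k-P_{z_k}F_k))$ has $P_{z_k}$-mean at most $1+\lambda^2\mathrm{Var}_{z_k}(F_k)$, and its oscillation is at most $e\lambda\omega$. Under the true transition distribution, its mean is therefore larger by at most $2\lambda\omega x_k/H$. By Ville's inequality, for all $n$,
$$\sum_{k<n}\big(F_k(s'_k)-P_{z_k}F_k\big)\le\lambda\sum_{k<n}\mathrm{Var}_{z_k}(F_k)+\frac\iota\lambda+\frac{2\omega}HX_n.\tag{6}$$

Next we build a potential. Define $\phi$ on $[0,H]$ by $\phi(0)=0$ and $\phi'(x)=\iota-\ln(1+x)\in[0,\iota]$. Since $\phi''(x)=-1/(1+x)$, Taylor's theorem gives
$$P_z\phi(f)\le\phi(P_zf)-\tfrac12\mathcal G_z(f).$$
On the convex set $0\le b\le a\le H$, both partial derivatives of $\Psi(a,b)=\phi(a-b)-\iota a$ lie in $[-\iota,0]$. Put
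$$\Phi_k=\Psi(W_k,W'_k)+\Psi(W_k,0),\qquad\mathcal E_k=\mathcal G_{z_k}(W_k-W'_k)+\mathcal G_{z_k}(W_k).$$
Then $-2\iota H\le\Phi_{k+1}\le\Phi_k\le0$ pointwise. The Taylor bound and tameness give
$$P_{z_k}\Phi_k\le\Phi_k(s_k)+9\iota-\tfrac12\mathcal E_k .$$
On each of the $m+1$ unbroken stretches of steps, the terms $\Phi_k(s_k)-\Phi_k(s'_k)$ sum to at most $2\iota H$. Hence
$$\tfrac12\sum_{k<n}\mathcal E_k\le9\iota n+2\iota H(m+1)+\sum_{k<n}\big(\Phi_k(s'_k)-P_{z_k}\Phi_k\big).$$

The function $\Phi_k$ is an $\iota$-Lipschitz function of $W_k-W'_k$ plus a $2\iota$-Lipschitz function of $W_k$. So $\mathrm{Var}_{z_k}(\Phi_k)\le15\iota^2H\mathcal E_k$. Applying (6) with $\omega=2\iota H$ and $\lambda=1/(60\iota^2H)$ yields
$$\tfrac14\sum_{k<n}\mathcal E_k\le9\iota n+2\iota H(m+1)+60\iota^3H+4\iota X_n .$$
This proves the first claim, and it shows that $\sum_{k<n}\mathrm{Var}_{z_k}(W_k)\lesssim HN_n$. For the second claim, apply (6) to $\pm W_k$ for every $\lambda=2^{-i}/H$ with $0\le i\le J$, and choose the best $\lambda$. ∎

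### B.3. Summing over Dyadic Blocks

Suppose $\max U_k\le H$ for $k<n$, and let
$$\mathcal R_k=\sum_{0\le j<j'\le J}\mathcal G_{z_k}\big(U_{k[j]}-U_{k[j']}\big).$$
Fix $z$ and $j<J$, and let $b$ range over the odd multiples of $2^j$ below $n$. For $k\in[b,b+2^j)$, we have $f_{k,j}=f_b:=U_b-U_{b-2^j}$. For all other $k<n$, $f_{k,j}=0$. Let $n_b$ count the steps $k<n$ in $[b,b+2^j)$ with $z_k=z$.

**Lemma 5.** *With certainty,*
$$\sum_b\sqrt{n_b\mathrm{Var}_z(f_b)}\lesssim\Big(H\sum_{k<n:\,z_k=z}(1+\mathcal R_k)\Big)^{1/2}.$$

*Proof.* Write $\bar f_b=P_zf_b$, so that $\sum_b\bar f_b\le H$. Let $\mathcal R^b=\sum_{j'>j}\mathcal G_z(U_b-U_{b[j']})$. Each step $k$ counted by $n_b$ has $\mathcal R_k\ge\mathcal R^b$. It is thus enough to bound the left side by $\tilde O(\sqrt{HZ})$, where $Z=\sum_bn_b(1+\mathcal R^b)$. We split each variance according to the size of $f_b$.

*Values $f_b\le4\bar f_b+4$.* If $\bar f_b\ge1$, these values contribute at most $10\bar f_b\mathcal G_z(f_b)$ to the variance. If $\bar f_b<1$, they contribute at most $8P_z|f_b-\bar f_b|\le16\bar f_b$. In both cases the contribution is at most $16\bar f_b(1+\mathcal R^b)$. By Cauchy–Schwarz, these values add at most $4\sqrt{HZ}$ to the sum.

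*Larger values.* Such a value lies in $(\delta,2\delta]$ for one of at most $J$ numbers $\delta\in\{4,8,\dots\}$ below $H$, and then $\bar f_b\le\delta/2$. Fix $\delta$, and consider only blocks with $\bar f_b\le\delta/2$. The contribution to the variance is at most $2\delta h_b$, where $h_b=P_z[f_b\mathbf 1(f_b>\delta)]$.

Define the *anchor* of $b$ as the smallest $\alpha\in\{b[j+1],\dots,b[J]\}$ with $P_z(U_b-U_\alpha)\le\delta/2$. It exists because $b[j+1]$ qualifies.

We first count anchors. A nonzero anchor $\alpha$ is an odd multiple of some $2^i$. Then $\alpha=b[i]$, $b[i+1]=\alpha-2^i$ and $b<\alpha+2^i$. By minimality, $P_zU_k$ rises by more than $\delta/2$ as $k$ runs through $[\alpha-2^i,\alpha+2^i)$. For fixed $i$, these intervals are disjoint. So there are at most $1+2JH/\delta\le3JH/\delta$ anchors.

Next, let $\sigma_b=1+\sum_{b'}h_{b'}$, where the sum is over the blocks $b'\le b$ that have the same anchor $\alpha$ as $b$. The functions $f_{b'}$ are increments of $U$ over non-overlapping parts of $[\alpha,b]$, so their sum is at most $F=U_b-U_\alpha$. Since $P_zF\le\delta/2$ and $\delta\ge4$,
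$$\sigma_b-1\le P_z[F\mathbf 1(F>\delta)]\le8\mathcal G_z(F)\le8\mathcal R^b .$$
Among the blocks with a given anchor, $\sum_bh_b/\sigma_b\le\ln(1+H)\le\iota$. By Cauchy–Schwarz,
$$\sum_b\sqrt{2\delta n_bh_b}\le\Big(2\delta\sum_b\frac{h_b}{\sigma_b}\Big)^{1/2}\Big(\sum_bn_b\sigma_b\Big)^{1/2}\le\sqrt{6JH\iota\cdot8Z}.$$
Summing over $\delta$ completes the proof. ∎

### B.4. Finalizing the Proof

We work on the intersection of the following events, which has probability at least $1-T^{-20}$:

- the event of Lemma 3;
- the events of Lemma 4 for all pairs $(U_{k[j]},U_{k[j']})$ with $j<j'$, and for the constant pair $(u,0)$ from Lemma 2;
- the event that $|\sum_{k<n}(R_k-r_{t_k}(z_k))|\le\sqrt{2\iota n}$ for all $n$.

Fix $n$ as in the proposition. Let $y_i=(x_i-\Delta/L)_+$, and define
$$\bar y_k=\sum_{j=0}^J\frac1{\nu_{k,j}}\sum_{i\in\mathcal N_{k,j}}y_i,\qquad\xi_k=\Delta\sum_{i<k}\bar y_i .$$
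For each $j$, a given sample has total weight at most $1+\ln T\le\iota$ in these averages, and $J+1\le\iota$. Cleanliness therefore gives $\xi_n\le\Delta\iota^2/(L\Delta)\le1$. The left inequalities in (3) and (4) give
$$Y_k\le g+\Delta-r(z_k)+P_{z_k}U_k+\bar y_k\qquad(k<n).\tag{7}$$

**Part (a).** We have $g+\Delta-r(z_k)\le2$, and $U_k$ is nondecreasing. By (7) and induction, $Q_{k+1}(z)\le2+P_zU_k+\xi_{k+1}$ for all $z$ and $k<n$. In particular, $Q_k\le H+3$ for $k\le n$. Since $U_n(s)=\max_{k\le n}\min_aQ_k(s,a)$, part (a) follows. The same argument shows that every $U_k$ with $k\le n$ is tame.

**Part (b).** For each $s$ with $u(s)<H$, let $\pi(s)$ attain the inner minimum in Lemma 2. We show by induction that $Q_k(s,\pi(s))\le u(s)+\xi_k$ at these states, for all $k\le n$.

Suppose this holds up to some $k<n$. Then $U_k\le u+\xi_k$ everywhere, where we use $U_k\le H$ at the states with $u=H$. If $z_k=(s,\pi(s))$, then (7) and $g+\Delta\le\rho_H$ give $Y_k\le u(s)+\xi_k+\bar y_k$. This proves the claim for $k+1$. At a state where $u=0$, we conclude that $U_n\le\xi_n\le1$.

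**Part (c).** Decompose
$$g-r(z_k)=\big[Y_k-U_k(s_k)\big]+\big[g-r(z_k)+P_{z_k}U_k-Y_k\big]+\big[U_k(s_k)-P_{z_k}U_k\big].$$

For the first bracket, $U_k(s_k)\ge Q_k(z_k)$ because $a_k$ is greedy. By the update rule, these brackets sum to at most $\Delta^{-1}\sum_zQ_n(z)\le SA(H+3)/\Delta$.

The second bracket equals $\hat r_k-r(z_k)+\sum_j(P_{z_k}f_{k,j}-\hat f_{k,j})$. Sum (3) and (4) within each block, using $\sum_{\nu\le n_b}\nu^{-1/2}\le2\sqrt{n_b}$ and $\sum_b\bar f_b\le H$. Then apply Lemma 5, Cauchy–Schwarz over $z$, and Lemma 4. The total is
$$\lesssim\sqrt{SAn}+\sum_{z,j,b}\sqrt{n_b\mathrm{Var}_z(f_b)}+HSA+X_n\ \lesssim\ \sqrt{HSAN_n}+HSA+X_n .$$

For the third bracket, telescoping on unbroken stretches gives $\sum_k(U_k(s_k)-U_k(s_k'))\le H(m+1)+SH$, since the total increase of $U$ over all states is at most $SH$. The remaining martingale term is bounded by (5).

We also have $|\sum_k(R_k-r(z_k))|\le\sqrt{2\iota n}+X_n$. Combining these bounds, for some $L_0=\iota^{O(1)}$,
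$$\sum_{k<n}(g-R_k)\le L_0\Big(\sqrt{HSAn}+HSA/\Delta+H(m+1)+X_n\Big).\tag{8}$$

The function $u$ is tame and satisfies $r(z_k)-\rho_H\le P_{z_k}u-u(s_k)$. Telescoping and (5) show that the right side of (8) also bounds $\sum_{k<n}(R_k-\rho_H)$.

Take $L_0$ large enough to cover the factors hidden in (5) as well. Now fix $c_0$ so that $L\ge3L_0$. Cleanliness gives $X_n\le(\Delta n+1/\Delta)/L$, so (8) implies (c). ∎

## C. Proof of Theorem 1

Fix a reference. By Proposition 1, it suffices to prove
$$\mathbb E\sum_t\big(\rho_{I(t)}-r_t(s_t,a_t)\big)\lesssim\Gamma.\tag{9}$$
By subadditivity, $\Gamma\ge\min\{T,\sqrt{SAT}\}$. So (9) is trivial if $T<\beta_0$, and we assume $T\ge\beta_0$. Then $\beta_0\lesssim\Gamma$. A successful round lasts at least $\beta^2/\kappa\ge\beta$ steps. Hence $\beta\le2T$ and $H\le T$ throughout, and $\epsilon$ is a scale.

The accepted answers divide a round with $\epsilon<1$ into *phases*, on each of which $g$ and $\eta$ are constant. A stage has at most $J+1$ rounds, and a round has at most $12(J+1)$ phases.

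We bound the regret by the sum of the stage budgets (Lemma 9), and then bound that sum (Lemma 10). Together, these two lemmas give (9).

### C.1. Quiet Times, Probes and Shuttles

Let $w_{I,\Delta}=\lceil L^8D_ISA/\Delta^2\rceil$. Call $t\in I$ *$\Delta$-quiet* if the window $[t,t+w_{I,\Delta})$ lies in $I$ and
$$\zeta_I\le\Delta/L^4,\qquad\sum_{t'\text{ in the window}}c_{t'}\le1/(L^4\Delta).\tag{10}$$
If $H\le L^3D_I$, then $d_H(M_{t'},M_I)\le L^3(\zeta_I+c_{t'})$ for $t'\in I$. So any subset of $I$ that satisfies (10) is $(M_I,H,\Delta)$-clean. Let $\chi_{I,\Delta}$ count the times in $I$ that are not $\Delta$-quiet.

**Lemma 6.** $\Delta\chi_{I,\Delta}\lesssim\Gamma_I$.

*Proof.* Clearly $\Delta\chi_{I,\Delta}\le|I|$. If $\zeta_I>\Delta/L^4$, then $\Delta\chi_{I,\Delta}\le L^4\zeta_I|I|$. Otherwise, write $w=w_{I,\Delta}$. At most $\min\{|I|,w\}\le\sqrt{|I|w}$ windows leave $I$. Each time lies in at most $w$ windows, so at most $wL^4\Delta C_I$ of the other windows violate (10). Multiplying by $\Delta$ gives $\tilde O(\sqrt{D_ISA|I|}+D_ISA\,C_I)$. ∎

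Say that a probe of scale $\Delta$ launched in $I$ *behaves* if the event of Proposition 2 holds for $(M_I,H)$ and the probe is paused at most $L^2/\Delta$ times. A pause requires the launch of a scout or shuttle right after one of the probe's steps. So the number of pauses is dominated by a binomial variable with mean $\ell_\Delta(L+1)/\beta\le2L/\Delta$, where we used $\Delta\ge\epsilon$. By a Chernoff bound, each probe behaves with conditional probability at least $1-T^{-19}$.

**Lemma 7.** *Suppose a shuttle is launched at a $\frac12$-quiet time in $I$. With conditional probability at least $1-T^{-19}$:*

*(a) If $H>L^3D_I$, it completes, unless it is replaced or its round ends first.*

*(b) If $H\le L^3D_I$ and its pair is an $H$-witness for $M_I$, it does not complete.*

*Proof.* (a) Apply Proposition 2 to each of the two learners, with all rewards set to zero and with $H'=3D_I$ in place of $H$. Their steps within the quiet window are clean. A learner never acts at its destination, so its $U$ vanishes there. By induction, Proposition 2(a) and Lemma 1 give $\max U_k\le H'$ throughout the window.

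By Proposition 2(c), the number $n$ of steps taken by one learner in the window satisfies
$$n\le n/2+L\big(\sqrt{H'SAn}+2H'SA+H'K\big).$$
Since $K=L^3SA$, this gives $n\le5LH'K$. The shuttle thus takes at most $30LD_IK$ steps in the window. This is less than both $w_{I,1/2}$ and the time limit $HK/32$, so the shuttle completes.

(b) Now $HK/32\le w_{I,1/2}$, so all of the shuttle's steps are $(M_I,H,\frac12)$-clean. Let $W$ be a function that certifies the witness. Apply Lemma 4 with the constant pair $(W,0)$ to the steps that head for $s^-$.

If the shuttle completes, these $n\le HK/32$ steps form $K$ trips from $s^+$ to $s^-$. Moreover, $X_n\le(n/2+2)/L$ and $N_n\le2HK$. Tameness and (5) give
$$\tfrac{15}{32}HK\le\sum_{k<n}\big(W(s_k)-W(s'_k)\big)\le3n+L\big(\sqrt{HN_n}+X_n\big)\le\tfrac4{32}HK+HK\sqrt{2/L}.$$
This is impossible, since $L\ge\iota^2>100$. ∎

We say that a shuttle *behaves* if it does not violate Lemma 7.

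### C.2. Detection Delays

At any time step, the scouts and shuttle that are launched have expected total length at most
$$\sum_{\Delta\ge32\eta}\frac\Delta\beta\,\ell_\Delta+\frac L\beta\cdot\frac{HK}{32}=\sum_{\Delta\ge32\eta}\frac\epsilon\Delta+\frac\epsilon{32}\le\frac3{32}.\tag{11}$$

**Lemma 8.** *(a) Given the start of a round, with probability at least $1-T^{-10}$, the round contains at most $\beta/2$ times $t$ that are $\frac12$-quiet and have $H>L^3D_{I(t)}$.*

*(b) Given the start of a phase, and for each of its scout scales $\Delta$, the phase contains in expectation $O(\beta/\Delta)$ times $t$ that are $\Delta$-quiet and have $H\le L^3D_{I(t)}$ and $\rho_{I(t)}\ge g+6\Delta$.*

*Proof.* In both parts, the set $\mathcal K$ of times that meet the conditions is determined at the start of the round or phase. Let $q$ be the relevant launch probability, which is $L/\beta$ in (a) and $\Delta/\beta$ in (b). We claim that after such a launch at $t\in\mathcal K$, the round or phase ends within $1/q$ steps with conditional probability at least $\frac12$.

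In (a), a pair is stored because $H>32$. The shuttle's time limit is at most $1/(32q)$, so it is replaced with probability at most $1/32$. Lemma 7(a) proves the claim.

In (b), consider the $4\ell_\Delta\le1/(8q)$ time steps starting at $t$. They lie in the quiet window. Three estimates show that the scout is likely to finish in this time:

- It is replaced with probability at most $\frac18$.
- Procedures of higher priority that are running at $t$ need at most $\ell_\Delta/3+\ell_\Delta/32\le\ell_\Delta$ steps.
- By (11) and Markov's inequality, those launched later need more than $2\ell_\Delta$ steps with probability at most $\frac3{16}$.

So with probability at least $\frac12$, either the phase ends for another reason, or the scout behaves and gives an answer. Since $\rho_H\ge\rho_{I(t)}\ge g+6\Delta$, Corollary 1 rules out LOW. Either of the other answers ends the phase. This proves the claim.

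Now split the upcoming times in $\mathcal K$ into consecutive groups of size $2\lceil1/q\rceil$. The launch coin succeeds in the first half of a group with probability at least $1-1/e$. So, given that a group is reached, the next one is reached with probability at most $\frac34$. This proves (b). In (a), each group has at most $4\beta/L$ elements, so the count exceeds $\beta/2$ with probability at most $(3/4)^{L/8-1}\le T^{-10}$. ∎

### C.3. From Regret to Budgets

**Lemma 9.** *The left side of (9) is $\lesssim\Gamma+\mathbb E\sum_{\text{stages}}\beta$.*

*Proof.* A round with $\epsilon=1$ lasts at most $\beta$ steps. Every other time step belongs to a phase, where we write its regret as $(g-r_t(s_t,a_t))+(\rho_{I(t)}-g)$. Expectations for a phase are conditional on its start.

*Length of a phase.* In expectation, at most $\eta/\epsilon$ base probes are launched, and each takes at most $\kappa/\eta^2$ steps. A shuttle inherited from the previous phase takes at most $\beta/32$ steps. By (11), the expected length $\Lambda$ of the phase satisfies $\Lambda\le\beta/\eta+\beta/32+\frac3{32}\Lambda$. Hence $\Lambda\le2\beta/\eta$.

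*The terms $g-r_t(s_t,a_t)$.* Shuttles take at most $\beta/32+\epsilon\Lambda/32\le\beta$ steps in expectation, and each step contributes at most $1$.

On the steps of probes, we may replace $r_t(s_t,a_t)$ by $R_t$ without changing the expectation. Before its last step, a probe of scale $\Delta$ is at most $2\kappa/\Delta$ short of its target, by the LOW rule. The last step adds at most $\iota+(1-R_t-\iota)_+$. These positive parts have total expectation at most $1$ over the whole horizon, so we set them aside.

Relative to $g$, a base probe therefore loses at most $5\kappa/\eta$, and a scout loses at most $3\kappa/\Delta$. The expected loss of all probes in the phase is at most
$$\frac\eta\epsilon\cdot\frac{5\kappa}\eta+\sum_\Delta\Lambda\frac\Delta\beta\cdot\frac{3\kappa}\Delta\lesssim\beta .$$

*The terms $\rho_{I(t)}-g$.* Each is at most $1$. There are three cases.

1. $H>L^3D_{I(t)}$. The times that are not $\frac12$-quiet contribute $\tilde O(\Gamma)$ over the whole horizon, by Lemma 6. The others contribute $O(\beta)$ per round in expectation, by Lemma 8(a).
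2. $H\le L^3D_{I(t)}$ and $\rho_{I(t)}-g<384\eta$. These times contribute at most $384\eta\Lambda=O(\beta)$ per phase.
3. Otherwise, take the scale $\Delta$ with $6\Delta\le\rho_{I(t)}-g<12\Delta$. It is a scout scale of the phase. The times that are not $\Delta$-quiet contribute at most $\sum_{I,\Delta}12\Delta\chi_{I,\Delta}\lesssim\Gamma$ over the whole horizon. The others contribute $O(\beta)$ per phase and scale, by Lemma 8(b).

Each stage has $\tilde O(1)$ rounds and phases, so the lemma follows. ∎

### C.4. Bounding the Budgets

**Lemma 10.** $\mathbb E\sum_{\text{stages}}\beta\lesssim\Gamma$.

*Proof.* With probability at least $1-T^{-8}$, all procedures behave and the conclusion of Lemma 8(a) holds in all rounds. The sum of the budgets never exceeds $2T^2$, so it suffices to bound it on this event.

The budgets in an epoch sum to less than $2\beta^*$, where $\beta^*$ is the budget of its last stage. The first stage of an epoch has $\epsilon=1$ and no stored pair, so it cannot fail. Hence only the final epoch can consist of a single stage, and it then costs $\beta_0\lesssim\Gamma$. Every other epoch contains a successful round with budget $\beta^*/2$. We divide these epochs into three classes. Call an interval $I$ *regular* if $\Gamma_I<|I|/L^4$.

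**Class 1: the epoch contains the last time of some interval.** Consider its successful round with $\beta=\beta^*/2$, whose length is $n\ge\beta^2/\kappa\ge\beta$. In this paragraph and the next, sums run over the intervals that meet the epoch. By Lemma 8(a), one of two cases occurs.

In the first case, at least $n/4$ times in the round are not $\frac12$-quiet. Then $\beta\le4\sum_I\chi_{I,1/2}\lesssim\sum_I\Gamma_I$. In the second case, at least $n/4$ times are $\frac12$-quiet and have $D_{I(t)}\ge H/L^3$. An interval that contains a quiet time has $|I|\ge D_ISA$, and hence $\Gamma_I^2\ge D_ISA|I|$. Therefore
$$\Big(\sum_I\Gamma_I\Big)^2\ge\sum_I\Gamma_I^2\ge\frac{HSA}{L^3}\cdot\frac n4\ge\frac{\beta^2}{4L^7}.$$

In both cases $\beta^*\lesssim\sum_I\Gamma_I$. An interval meets at most two epochs of this class, namely the first and the last epoch that it meets. So the class costs $\tilde O(\Gamma)$.

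**Class 2: the other epochs that lie in an irregular interval $I$.** Each lasts at least $\beta^*/2$ steps. Their values of $\beta^*$ sum to at most $2|I|\lesssim\Gamma_I$.

**Class 3: the other epochs that lie in a regular interval $I$.** Such an epoch does not contain time $T$, so its last stage fails. Regularity implies that $\zeta_I<L^{-4}$ and $\Gamma_I\ge\zeta_I|I|+D_ISA\,C_I$.

Call a finished base probe *suspect* if it is launched and finishes within a regular interval $I$, has $H\le L^3D_I$, and meets one of two conditions:

- (i) The sum of $c_t$ over its steps exceeds $1/(L^4\eta)$.
- (ii) It answers HIGH, and $\eta<2L^4\zeta_I$.

An *accident* is any of the following events: a suspect probe is accepted, a scout of scale $\Delta$ is launched at a time that is not $\Delta$-quiet, or a shuttle is launched at a time that is not $\frac12$-quiet. We charge the current budget $\beta$ to each accident.

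*The expected total charge is $\tilde O(\Gamma)$.* By the launch probabilities and Lemma 6, launches are charged at most $\sum_I(\sum_\Delta\Delta\chi_{I,\Delta}+L\chi_{I,1/2})\lesssim\Gamma$ in expectation.

A suspect probe is charged $\beta\epsilon/\eta=\kappa/\eta$ in expectation. Under (i), this is at most $L^{11}D_ISA$ times the sum of $c_t$ over its steps. Under (ii), it equals $\eta\ell_\eta$, which is at most $2L^4\zeta_I$ times its number of steps. Different base probes use disjoint steps, so these charges also total $\tilde O(\Gamma)$.

*A stage that lies in a regular interval $I$ and has no accident cannot fail.* Let $\rho_H$ refer to $M_I$, and let $b$ count the accepted LOW answers since $\eta$ was last set. We show that the following statements hold throughout the stage:

1. Any stored pair is an $H$-witness for $M_I$, and $H\le32D_I$.
2. $\eta\ge L^4\zeta_I$.
3. $g-(12-b)\eta\le\rho_H\le g$.

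Statement 1 holds at the start of the stage. Statements 2 and 3 hold at the start of every round, where $g=\eta=1$.

Suppose all three hold so far. Since there is no accident, every scout and every accepted base probe is clean by (10), and Corollary 1 applies to it. We check each possible event.

- A shuttle cannot complete, by Lemma 7(b).
- A scout cannot answer HIGH, since this would give $\rho_H\ge g+\Delta$.
- A WIDE answer that starts a new round provides a witness for the doubled value of $H$. This value is then at most $8D_I$, so statement 1 is preserved.
- An accepted HIGH gives $\rho_H\ge g-6\eta=g-12(\eta/2)$. The probe is not suspect, so $\eta/2\ge L^4\zeta_I$. Statements 2 and 3 are preserved.
- An accepted LOW gives $0\le\rho_H<g-\eta$, which preserves statement 3. It cannot be the twelfth, because statement 3 with $b=11$ gives $\rho_H\ge g-\eta$.

So the stage does not fail. Consequently, the last stage of each epoch in Class 3 contains an accident, which is charged $\beta^*$. This class therefore costs $\tilde O(\Gamma)$ in expectation. ∎

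Lemmas 9 and 10 give (9), and Theorem 1 follows. ∎

## D. Proof of Theorem 2

The claim is trivial if $\mathcal O=[T]$, so assume $\bar D>0$. Fix an integer $N\ge1$. Scan the horizon, extending the current interval as long as its internal reward variation is at most $B_r/N$ and its internal transition variation is at most $B_p/N$. Each cut uses up more than a $1/N$ fraction of one of the two budgets. So there are at most $2N$ intervals.

If more than half of $I$ lies in $\mathcal O$, choose any communicating $M_I$ and any $\zeta_I$. Then $\Gamma_I\le|I|\le2|I\cap\mathcal O|$.

Otherwise, let $M_I$ be an MDP of smallest diameter among the $M_t$ with $t\in I\setminus\mathcal O$, and put $\tau_I=\sum_{t\in I\setminus\mathcal O}D_t$. Then $D_I|I|\le2\tau_I$. With $\zeta_I=(B_r+D_IB_p)/N$ we have $C_I=0$, and so
$$\Gamma_I\le\sqrt{2SA\tau_I}+\frac{|I|B_r+2\tau_IB_p}N .$$

Since $\sum_I\tau_I\le\bar DT$, Cauchy–Schwarz gives
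$$\Gamma\le2|\mathcal O|+2\sqrt{NSA\bar DT}+\frac{2T(B_r+\bar DB_p)}N .$$
Take $N$ to be the smallest positive integer that is at least $\big(T(B_r+\bar DB_p)/\sqrt{SA\bar DT}\big)^{2/3}$, and apply Theorem 1. ∎
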